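# Exact Parallel Sampling Beyond Interaction Retention

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallel sampler with a random schedule returns a mixture over schedules, and output-likelihood training fits this mixture to a target. Near a product law, the retention of each interaction determines what training can recover. We ask which laws can be returned exactly, with no small parameter. We show that uniform random batching with a shared kernel returns every law whose single-site conditionals are at least $\delta$, in a number of rounds that depends only on $\delta$. In large dimension, $O(\delta^{-1}\log(1/\delta))$ rounds suffice. No locality or decay of correlations is needed: the class contains bounded-degree Ising models at every positive temperature, and targets whose only interaction has zero retention. For arbitrary binary targets we find a sharp threshold. With $T$ equally likely rounds and kernels that see the reveal history, every target can be returned exactly once each bit is flipped independently with probability $1/(2T)$, and no smaller probability works in all dimensions. The minimax Hamming transport error in dimension $d$ is $d/(2T)-O(\sqrt{d/T})$.

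**Keywords:** parallel sampling, masked diffusion models, randomized schedules, exact sampling, finite energy

## 1 Introduction

Masked diffusion models (Sahoo et al., 2024) fill in a random batch of coordinates in each round, and the draws within a batch are independent given the values already present. A predictor that reports the true conditional marginals loses the dependence inside each batch. A different predictor can compensate for this loss, because only the average over schedules has to match the target. The set of attainable averages is the model class of output-likelihood training.

Li et al. (2026b) describe this class infinitesimally. In fixed dimension and near a product law, an interaction can be restored to first order exactly when its *retention* is positive, that is, when some schedule reveals one of its coordinates after all the others. They leave the extension beyond weak dependence open. Their analysis raises a question about the map from kernels to output laws. The retention spectrum gives the image of its derivative at the product kernel. What is the image of the map itself, and does retention still constrain it?

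We give two answers. First, the image contains every law of *finite energy*, meaning that each symbol keeps probability at least $\delta$ given all other coordinates. The number of rounds needed does not grow with the dimension (Theorem 1). Neither long-range order nor zero retention is an obstruction. The construction uses the set of revealed positions as a source of randomness that all coordinates of the next batch can read.

Second, retention reappears as an exact global constant. Assign each coordinate to one of $T$ rounds independently and uniformly, so that pairs have retention $c_2=1-1/T$. For every binary target, a kernel that sees the reveal history can multiply each interaction of order $k$ by exactly $c_2^k$. No larger base works in all dimensions (Theorem 4).

**Contributions.**

1. **Exact sampling under finite energy.** A single schedule law, chosen without knowledge of the target, serves all targets with conditionals at least $\delta$ (Theorem 1 and Corollary 2).
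2. **Recovery at zero retention.** An interaction that is unrecoverable to first order can be reproduced exactly with the same library (Corollary 3).
3. **A sharp noise threshold.** We find the least independent noise that makes every binary target attainable by history kernels, and the minimax transport error with its leading constant (Theorem 4). The converse also shows that equal batches need polynomially many rounds in $1/\delta$ (Corollary 5).

**Organization.** Section 2 defines the samplers. Section 3 treats finite-energy targets, Section 4 treats the noise threshold, and Section 5 discusses both. Appendix A lists the notation, and Appendices B and C prove the two theorems.

### 1.1 Related work

Chen et al. (2026) and Lavenant and Zanella (2025) optimize schedules for exact conditionals. Wu (2026) shows that the mixed output of exact conditionals can need far fewer rounds than the average schedule, although the number still grows with $d$ for the targets studied there. Tsui et al. (2026) relate error-free fixed schedules to treedepth. Li et al. (2026a) construct targets on which a tailored mixture of fixed depth has exponentially small error, while every deterministic adaptive sampler of that depth has error linear in $d$.

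Two results on modified predictors are closest to ours. Li et al. (2026b) reduce the output divergence to fourth order in the perturbation, in fixed dimension and for positive retentions. Amin et al. (2026, Section 4.3) repair a two-token target exactly by sharpening. To our knowledge, no earlier result gives zero output error at bounded depth for a general class of strongly dependent targets.

Yoo et al. (2026) bound the stepwise factorization error of ordinary masked diffusion from below. They remove this error by adding noise to the mask token and mapping the noise to a completion. Our middle rounds use a map of that kind without adding any input to the predictor. Their bound concerns individual transitions, which our kernels do not reproduce.

The proofs borrow several ideas. Approximating a law by a random codebook is soft covering (Wyner, 1975; Cuff, 2013). Yu and Tan (2020) turn pointwise approximation into exact synthesis by adding a residual mixture component. Our mixture weights are fixed by the schedule law, so we cancel the residual one coordinate at a time instead. Our initial step solves a scaling problem of the type studied by Sinkhorn (1967). The proof of Theorem 4 keeps track of unused probability mass, as in greedy rejection sampling (Harsha et al., 2010), and uses the current posterior to give the next observation a prescribed law, as in posterior matching (Shayevitz and Feder, 2011).

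## 2 Parallel sampling with randomized schedules

Let $\Sigma$ be a finite alphabet of size $v\ge2$. A schedule is an ordered partition $(B_1,\dots,B_T)$ of $[d]$, drawn from a law $\pi$ before any value is generated. Put $C_t=B_1\cup\dots\cup B_t$ and $C_0=\varnothing$. A *context* is a pair $(C,x_C)$. A *shared kernel* assigns a law $K_j(\cdot\mid x_C,C)$ on $\Sigma$ to each context and each $j\notin C$. The output law is

$$
q_{\pi,K}(x)=\mathbb E_\pi\prod_{t=1}^T\prod_{j\in B_t}K_j(x_j\mid x_{C_{t-1}},C_{t-1}).\tag{1}
$$

This is the sampler of Li et al. (2026b). In Section 4 we also allow *history kernels*, which may depend on $t$ and on $B_1,\dots,B_{t-1}$. Neither kind of kernel sees the current or future batches.

We use two schedule laws. *Uniform batching* with quotas $m_1,\dots,m_T\ge1$ cuts a uniform permutation into batches of these sizes; we write $n_t=m_1+\dots+m_t$. Under *independent labels*, each coordinate chooses a uniform round independently, and batches may be empty.

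Write $x_{-S}$ for the coordinates outside $S$ and $p(x_S)$ for a marginal probability.

**Assumption 1 (Finite energy).** For some $0<\delta\le1/v$, the target belongs to

$$
\mathcal P_\delta=\{p:\ p(x)\ge\delta\,p(x_{-j})\ \text{ for all }x\in\Sigma^d,\ j\in[d]\}.
$$

The name comes from percolation theory (Newman and Schulman, 1981). The set $\mathcal P_\delta$ is compact and convex, and its members have full support. Averaging single-site conditionals and applying the chain rule give

$$
p(x_S\mid x_C)\ge\delta^{|S|}\qquad\text{for disjoint }S,C.\tag{2}
$$

**The local obstruction.** Let $\mu$ be uniform, and let $f=\sum_Af_A$ be the orthogonal interaction decomposition of a mean-zero function in $L^2(\mu)$. The retention $c_A$ is the probability that the last batch meeting $A$ contains exactly one element of $A$. The calibration loss of a kernel is its expected KL divergence from the target's conditionals, summed along the schedule.

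Fix the system and put $p_\epsilon=\mu(1+\epsilon f)$. Li et al. (2026b, Appendix B) prove that positive shared kernels $K^\epsilon$ with calibration loss $O(\epsilon^2)$ satisfy

$$
\liminf_{\epsilon\to0}\frac{2D_{\rm KL}(p_\epsilon\|q_{\pi,K^\epsilon})}{\epsilon^2}\ \ge\sum_{A:\,c_A=0}\|f_A\|^2.\tag{3}
$$

## 3 Exact sampling of finite-energy targets

Put $L=\lceil6\log_2d\rceil$.

**Theorem 1 (Exact output under finite energy).** Let $d\ge2$, and let $\pi$ be uniform batching. Suppose that, for some $1\le r<T$, the quotas satisfy

$$
n_r\le\frac{\delta d}{4},\qquad
L\le m_t\le\frac\delta8\Big(n_{t-1}-n_r+\frac\delta2\,n_r\Big)\quad\text{for all }t>r.\tag{4}
$$

Then for every $p\in\mathcal P_\delta$ there is a strictly positive shared kernel $K$ with

$$
\boxed{q_{\pi,K}=p.}
$$

Condition (4) asks for a short initial phase, after which each batch is small compared with the set already revealed. Under this condition, the minimum of the output negative log-likelihood is attained and equals the entropy of $p$.

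**Proof sketch.** The first $r$ rounds write uniform symbols. A fixed-point argument gives a law $\psi\in\mathcal P_{\delta/2}$ such that completing these symbols according to $\psi$ returns exactly $p$.

In each later round we attach one randomly chosen completion to each context and let the kernel copy it. A new context has exponentially many possible predecessors, so these choices average out, even at contexts of very small probability. We write the remaining error as a sum of terms that each move mass along a single coordinate. In the last round, every context leaves one coordinate random, and the law of that coordinate cancels the corresponding term. Errors never have to be moved between distant configurations, which is why no mixing assumption appears. Appendix B gives the complete proof.

### 3.1 The number of rounds

**Corollary 2 (Dimension-free depth).** Uniform batching returns every $p\in\mathcal P_\delta$ exactly in each of the following cases.

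(i) The quotas differ by at most one, and $256\,\delta^{-3}\le T\le d/L$.

(ii) $d\ge256\,\delta^{-3}L$, for suitable quotas with $T\le3+34\,\delta^{-1}\log(4/\delta)$.

(iii) $d$ is arbitrary, for suitable quotas with $T=O(\delta^{-3}\log(1/\delta))$.

The quotas in (ii) and (iii) depend only on $d$ and $\delta$.

*Proof.* (i) Every quota lies between $L$ and $2d/T\le\delta^3d/128$. Take the largest $r$ with $n_r\le\delta d/4$. Then $n_r\ge\delta d/8$, so the upper bound on $m_t$ in (4) is at least $\delta^3d/128$.

(ii) Take $r=1$ and $m_1=\lfloor\delta d/4\rfloor$, and put $b_t=n_t-m_1+\delta m_1/2$. Then $\delta^2d/16\le b_t\le d$, and the cap $\lfloor\delta b_{t-1}/8\rfloor$ on $m_t$ is at least $2L$. If the remaining coordinates fit under the cap, reveal them all. Otherwise reveal as many as the cap allows while leaving at least $L$. These quotas satisfy (4). Every batch except the first and the last two equals its cap, and so multiplies $b_t$ by at least $1+\delta/16$. Hence $(1+\delta/16)^{T-3}\le16/\delta^2$, which gives the bound.

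(iii) If (ii) does not apply, then $d=O(\delta^{-3}\log(1/\delta))$. Use singleton batches and exact conditionals. ∎

### 3.2 Strong dependence and zero retention

An Ising model with $|h_j|+\sum_i|J_{ij}|\le\Lambda$ for every $j$ lies in $\mathcal P_\delta$ with $\delta=(1+e^{2\Lambda})^{-1}$. Corollary 2 therefore covers critical and low-temperature lattice models, ferromagnets on expanders, and bounded-degree spin glasses with bounded couplings. By convexity it also covers every mixture of such models.

Randomizing the schedule is necessary. For each fixed $T\ge2$ and $\delta<1/2$, Li et al. (2026a, Theorem 9) give binary targets on which every deterministic adaptive $T$-round sampler, with arbitrary product kernels, has divergence $\Omega(d)$. Those targets are outputs of independent bit flips of probability $\delta$, so they belong to $\mathcal P_\delta$.

**Corollary 3 (Recovery at zero retention).** Let $\Sigma=\{-1,1\}$, let the quotas satisfy (4) with $\delta=1/4$, and put

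$$
p_\epsilon(x)=2^{-d}\Big(1+\epsilon\prod_{j=1}^dx_j\Big),\qquad|\epsilon|\le\tfrac12 .
$$

The only interaction of $p_\epsilon$ has retention zero, yet $q_{\pi,K}=p_\epsilon$ for a positive shared kernel. Every such kernel has a mean of magnitude at least $|\epsilon|^{1/m_T}$ at some coordinate and context where the target's conditional mean is zero.

*Proof.* Since $m_T\ge2$, we have $c_{[d]}=0$, and all conditionals of $p_\epsilon$ queried in the last round are uniform. Since $p_\epsilon\in\mathcal P_{1/4}$, Theorem 1 applies. Condition $\mathbb E_q\prod_jX_j=\epsilon$ on the context before the last round. At some context, the product of the $m_T$ kernel means must have magnitude at least $|\epsilon|$. ∎

An exact kernel is therefore much farther than $O(\epsilon)$ from the product kernel, which is consistent with (3).

## 4 A sharp noise threshold for arbitrary targets

Let $\Sigma=\{-1,1\}$. For $0\le\rho\le1$, let $\mathsf N_\rho p$ be the law obtained from $p$ by flipping each bit independently with probability $(1-\rho)/2$. If $p/\mu=1+\sum_Af_A$, then

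$$
\mathsf N_\rho p/\mu=1+\sum_A\rho^{|A|}f_A.
$$

Let $W_1(p,q)$ be the smallest expected Hamming distance over couplings of $p$ and $q$. Let $p_\pm$ be uniform on the two constant strings.

**Theorem 4 (Pair retention is the global threshold).** Let $\pi$ be independent labels with $T$ rounds, so that $c_2=1-1/T$.

(i) *Attainment.* For every $d$ and every law $p$ on $\{-1,1\}^d$, there is a history kernel with

$$
\boxed{q_{\pi,K}=\mathsf N_{c_2}\,p.}
$$

(ii) *Converse.* With $m=d/T$, every history kernel satisfies

$$
W_1(p_\pm,q_{\pi,K})\ge m/2-\sqrt{2m}.\tag{5}
$$

The same bound holds for uniform batching with $m=m_1$.

(iii) *Threshold.* The law $\mathsf N_\rho p$ is attainable for all $d$ and all $p$ if and only if $\rho\le c_2$. Moreover, with the infimum taken over history kernels,

$$
\frac d{2T}-\sqrt{\frac{2d}T}\ \le\ \sup_p\inf_KW_1(p,q_{\pi,K})\ \le\ \frac d{2T}.
$$

Part (i) allows hard constraints in $p$. The output is linear in $p$, and under a suitable coupling its errors are independent of each other and of the target sample. For $T=2$, a history kernel is just a shared kernel that is also told the round number.

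*Proof idea.* Draw a hidden string $U\sim p$ and pass each bit through the noise channel. We choose the round in which each noisy bit is revealed, using both that bit and $U$. The choice is arranged so that, to an observer who does not see $U$, the rounds are uniform and the values within a round are independent. A potential shows that, by the last round, every unrevealed bit has become independent of its hidden input. Appendix C has the details.

**Corollary 5 (Necessary depth for equal batches).** Fix $T$ and $\delta$. If uniform batching with $T$ equal batches returns every binary law in $\mathcal P_\delta$ for infinitely many $d$, then $T\ge1/(2\delta)$.

*Proof.* The law $\mathsf N_{1-2\delta}p_\pm$ lies in $\mathcal P_\delta$ and is within transport distance $\delta d$ of $p_\pm$. Apply (5), divide by $d$, and let $d\to\infty$. ∎

## 5 Discussion

**What retention controls.** The retention spectrum describes kernels close to a product kernel. Outside that neighborhood, zero retention does not prevent exact sampling, and finite energy alone gives bounded depth. The obstruction in (5) comes from the first batch, which has no context and must be drawn from a product law. Theorem 4 shows that, for binary targets, independent labels and history kernels, the later rounds require no more noise than the first.

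**Consequences for training.** Under Assumption 1 and condition (4), factorized draws impose no error floor on output-likelihood training. A lower bound in this regime must restrict the predictor, for example through its calibration, its size or the available data.

**Limitations and open problems.** Both theorems concern existence. The kernel of Theorem 1 is an exponentially large table, and that of Theorem 4 uses exact posteriors. We make no claim about efficient learning or evaluation. Since $\delta\le1/v$, our round counts are large for language vocabularies. For equal batches and binary targets, the optimal depth lies between orders $\delta^{-1}$ and $\delta^{-3}$. For shared kernels in large dimension, Corollary 2(ii) reaches noise $O(\log T/T)$ with unequal quotas. Whether they attain the threshold of Theorem 4 for $T\ge3$ remains open.

## Appendix A. Notation

| Symbol | Meaning | Defined in |
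|---|---|---|
| $m_t$, $n_t$, $C_t$ | quota, cumulative quota, revealed set | Section 2 |
| $\mathcal P_\delta$, $c_A$ | finite-energy class, retention | Section 2 |
| $\mathsf N_\rho$, $W_1$ | noise operator, Hamming transport distance | Section 4 |
| $\psi$, $G_C$, $P_t$ | completion law, its weights, reference process | Appendix B |
| $Q_t$, $F_{t,j}$ | rounded process, error along coordinate $j$ | Appendix B |
| $V$, $e_u$, $H$ | residual channel, its flip probabilities, potential | Appendix C |

## Appendix B. Proof of Theorem 1

Put $\beta=\delta/2$ and $k=n_r$. Condition (4) becomes

$$
k\le\beta d/2,\qquad L\le m_t\le\tfrac\beta4\,(n_{t-1}-k+\beta k)\quad(t>r).\tag{6}
$$

It implies $\beta\ge4/d$, and hence $d\ge16$ and $v\le d/8$. Contexts queried in different rounds have different sizes, so we may define a shared kernel round by round.

**An exchange inequality.** For $\psi\in\mathcal P_\beta$ and $|C|\ge k$, define

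$$
G_C(x)=\sum_{D\subseteq C,\ |D|=k}\frac1{\psi(x_D)},
$$

which depends only on $x_C$. If $|C|=n$ and $j\notin C$, then

$$
\frac{\beta k}{n-k+1}\le\frac{G_{C\cup\{j\}}-G_C}{G_C}\le\frac{k}{\beta(n-k+1)}.\tag{7}
$$

Indeed, the numerator is the sum of $1/\psi(x_{E\cup\{j\}})$ over the $(k-1)$-subsets $E$ of $C$. For $i\in C\setminus E$, the ratio of this term to $1/\psi(x_{E\cup\{i\}})$ is $\psi(x_i\mid x_E)/\psi(x_j\mid x_E)\in[\beta,1/\beta]$. Average over the $n-k+1$ choices of $i$ and sum over $E$. Each $k$-subset of $C$ occurs $k$ times, which proves (7).

**The completion law.** Take $C=[d]\setminus\{j\}$ in (7). By (6),

$$
G_{[d]\setminus\{j\}}\le G_{[d]}\le2\,G_{[d]\setminus\{j\}}.\tag{8}
$$

Changing one coordinate therefore changes $G_{[d]}$ by a factor of at most two. It follows that the law proportional to $p/G_{[d]}$ has single-site conditionals at least $\delta/2$. Sending $\psi$ to this law is a continuous map of the compact convex set $\mathcal P_\beta$ into itself. From now on, let $\psi$ be a fixed point, which exists by Brouwer's theorem. Since $\sum_x\psi(x)/\psi(x_D)=v^k$, we have

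$$
p(x)=Z\,\psi(x)\,G_{[d]}(x),\qquad Z^{-1}=\binom dk v^k.\tag{9}
$$

**The reference process.** Choose a uniform $k$-set $C_r$, fill it with uniform symbols, and complete these to a string $X$ using $\psi(\cdot\mid X_{C_r})$. By (9), $X$ has law $p$. Enlarge $C_r$ to $C_{r+1},\dots,C_T$ by uniform batches, using fresh randomness. The joint law of $(C_t,X)$ is

$$
P_t(C,x)=Z\,\psi(x)\,G_C(x)\Big/\binom{d-k}{n_t-k}.\tag{10}
$$

A bar will denote summation over unrevealed values, as in $\bar P_t(C,x_C)=\sum_{x_{-C}}P_t(C,x)$. Because $G_C$ depends only on $x_C$,

$$
P_t(C,x)=\bar P_t(C,x_C)\,\psi(x_{-C}\mid x_C).\tag{11}
$$

Fix $t>r$, and write $n=n_{t-1}$, $m=m_t$ and $\omega=1/\binom{d-n}m$. For sets $C\subset C'$ of sizes $n$ and $n+m$, the probability that $C_{t-1}=C$ given $(C_t,X)=(C',x)$ is

$$
\theta_C=\frac{\omega P_{t-1}(C,x)}{P_t(C',x)}=\frac{G_C(x)}{G_{C'}(x)}\binom{n+m-k}{m}^{-1}.
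$$

These numbers depend on $x$ only through $x_{C'}$, and $\sum_C\theta_C=1$. Applying the lower bound in (7) $m$ times, and then (6), gives

$$
\theta_C\le\frac{m!}{\prod_{i=1}^m(n-k+i+\beta k)}\le(\beta/4)^m.\tag{12}
$$

By (8), a coordinate $j$ lies outside $C_r$ with probability at least $1/2$ given $X=x$. It then falls in the last batch with probability $m_T/(d-k)$. Thus

$$
\sum_{C\not\ni j}P_{T-1}(C,x)\ge\frac{m_T}{2d}\,p(x).\tag{13}
$$

**The induction.** Call a function *$j$-balanced* if its sum over $x_j$ vanishes whenever its other arguments are fixed. Put $\eta=1/(8d^2)$. For $t=r,\dots,T$ we construct the kernel for the first $t$ rounds, a function $Q_t(C,x)$ on sets of size $n_t$, and $j$-balanced functions $F_{t,j}(x)$, with three properties.

(a) The sampler's context after round $t$ has law $\bar Q_t$.

(b) $|Q_t-P_t|\le(t-r)\,d\eta\,P_t$.

(c) $\sum_CQ_t(C,\cdot)=p+\sum_jF_{t,j}$, and $|F_{t,j}|\le(t-r)\,\eta\,p$.

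Since $T\le d$, these properties imply

$$
\tfrac78P_t\le Q_t\le\tfrac98P_t,\qquad|F_{t,j}|\le p/(8d).\tag{14}
$$

For $t=r$, use the uniform kernel in the first $r$ rounds and take $Q_r=P_r$ and $F_{r,j}=0$.

Suppose that the construction has reached round $t-1$. Treat it as fixed and write $Q=Q_{t-1}$. Independently for each context $\sigma=(C,x_C)$ of size $n$, draw a completion $Y^\sigma$ of $x_C$ from the law $Q(C,\cdot)/\bar Q(\sigma)$. Let $K_j(\cdot\mid\sigma)$ be the point mass at $Y^\sigma_j$. We show that some realization of these draws continues the induction.

**Splitting the error by coordinates.** Fix a context $(C',z)$ of size $n+m$. For each $n$-subset $C$ of $C'$, put $\sigma=(C,z_C)$ and $S=C'\setminus C$, and let $R$ be the law of $Y^\sigma$. For $j\in S$, let the subscripts $<j$, $>j$ and $\ge j$ denote the corresponding parts of $S$. Define

$$
h_{C,j}(z)=\mathbf 1\{Y^\sigma_{<j}=z_{<j}\}\Big[\mathbf 1\{Y^\sigma_j=z_j\}\,R(z_{>j})-R(z_{\ge j})\Big].
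$$

This function is $j$-balanced, since $\sigma$ does not involve $z_j$. The sum over $j$ telescopes:

$$
\sum_{j\in S}h_{C,j}(z)=\mathbf 1\{Y^\sigma_S=z_S\}-R(z_S).
$$

In particular, $\sum_j\mathbb Eh_{C,j}=0$. For $j\in C'$, define the $j$-balanced function

$$
\Phi_j(C',z)=\sum_{C\subseteq C'\setminus\{j\},\ |C|=n}\omega\,\bar Q(C,z_C)\,\big(h_{C,j}(z)-\mathbb Eh_{C,j}(z)\big),
$$

and put $\Phi_j(C',\cdot)=0$ for $j\notin C'$. Also put $Q^+(C',x)=\sum_{C\subset C'}\omega\,Q(C,x)$. By (a), the sampler reaches $(C',z)$ with probability

$$
\sum_{C\subset C'}\omega\,\bar Q(\sigma)\,\mathbf 1\{Y^\sigma_S=z_S\}=\bar Q^+(C',z)+\sum_j\Phi_j(C',z).\tag{15}
$$

**Concentration.** Different sets $C$ give different contexts, so the summands of $\Phi_j(C',z)$ are independent. They have mean zero. By (14), (11), (12) and (2),

$$
\frac{\omega\,\bar Q(\sigma)}{\bar P_t(C',z)}\le\frac{2\,\theta_C}{\psi(z_S\mid z_C)}\le2\cdot4^{-m}.\tag{16}
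$$

Both terms in the bracket defining $h_{C,j}$ lie in $[0,R(z_{>j})]$. Hence $|h_{C,j}|\le1$, and

$$
\mathbb Eh_{C,j}^2\le R(z_{<j})\,R(z_{>j})\le4\,\beta^{-(m+1)}\,\psi(z_S\mid z_C)^2.
$$

The last step uses, for $A\subseteq S$, the bounds $R(z_A)\le2\psi(z_A\mid z_C)\le2\beta^{|A|-m}\psi(z_S\mid z_C)$. They follow from (14), (11) and (2).

The summands of $\Phi_j/\bar P_t$ are thus bounded in magnitude by $4^{1-m}$, and their total variance is at most

$$
16\,\beta^{-(m+1)}\sum_C\theta_C^2\le16\,\beta^{-1}4^{-m}.
$$

Bernstein's inequality, together with $\beta\ge4/d$, $4^m\ge d^{12}$ and $d\ge16$, gives

$$
\Pr\big\{|\Phi_j(C',z)|>\beta\eta\,\bar P_t(C',z)\big\}\le2\exp\!\big(-\beta^3\eta^24^m/33\big)\le2e^{-d^3}.
$$

There are at most $d(v+1)^d\le d^{d+1}$ triples $(j,C',z)$. Except with probability $2d^{d+1}e^{-d^3}$, we therefore have

$$
|\Phi_j|\le\beta\eta\,\bar P_t\quad\text{everywhere, for every }j.\tag{17}
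$$

**Closing the induction.** Take a realization satisfying (17). Extend $\Phi_j$ to full strings by

$$
\Psi_j(C',x)=\Phi_j(C',x_{C'})\;\psi(x_{-C'}\mid x_{C'\setminus\{j\}}).
$$

For $j\in C'$, the second factor does not involve $x_j$. Hence $\Psi_j$ is $j$-balanced, and $\bar\Psi_j=\Phi_j$. Bayes' rule gives

$$
\frac{\psi(x_{-C'}\mid x_{C'\setminus\{j\}})}{\psi(x_{-C'}\mid x_{C'})}=\frac{\psi(x_j\mid x_{C'\setminus\{j\}})}{\psi(x_j\mid x_{-j})}\le\frac1\beta,
$$

so $|\Psi_j|\le\eta P_t$ by (11) and (17). Set

$$
Q_t=Q^++\sum_j\Psi_j,\qquad F_{t,j}=F_{t-1,j}+\sum_{C'}\Psi_j(C',\cdot).
$$

Property (a) is (15). The positive linear map $Q\mapsto Q^+$ sends $P_{t-1}$ to $P_t$, so it preserves relative error bounds, and (b) follows. Property (c) follows from $\sum_{C'}Q^+(C',\cdot)=\sum_CQ(C,\cdot)$ and $\sum_{C'}P_t(C',\cdot)=p$.

**Exact cancellation in the last round.** At $t=T$ we make one further random choice before fixing the realization. Independently for each context $\sigma=(C,x_C)$ of size $n_{T-1}$, draw $J^\sigma$ uniformly from $[d]\setminus C$. Put

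$$
M_j(x)=\sum_\sigma\bar Q_{T-1}(\sigma)\,\mathbf 1\{Y^\sigma=x,\ J^\sigma=j\}.
$$

By (13) and (14),

$$
\mathbb EM_j(x)=\frac1{m_T}\sum_{C\not\ni j}Q_{T-1}(C,x)\ge\frac{7\,p(x)}{16\,d}.
$$

Only contexts that agree with $x$ contribute. Their terms are independent, and they lie in $[0,\,2\cdot4^{-m_T}p(x)]$ by (16), because $\omega=1$ and $\bar P_T([d],x)=p(x)$. The multiplicative Chernoff bound gives

$$
\Pr\{M_j(x)\le\tfrac12\mathbb EM_j(x)\}\le\exp\!\big(-7\cdot4^{m_T}/(256\,d)\big)\le e^{-d^3}.
$$

Since $3d^{d+1}e^{-d^3}<1$, some realization satisfies (17) and also $M_j>p/(8d)$ everywhere, for every $j$. Fix it and write $F_j=F_{T,j}$. The point-mass kernel has output $\sum_jM_j$, so (a), (c) and (14) give

$$
\sum_jM_j=p+\sum_jF_j,\qquad M_j>|F_j|.
$$

Define

$$
\kappa_j(x_j\mid x_{-j})=\frac{M_j(x)-F_j(x)}{\sum_{y\in\Sigma}M_j(y,x_{-j})}.
$$

This is a strictly positive probability law in $x_j$, because $F_j$ is $j$-balanced. At each last-round context $\sigma$, replace the point mass at coordinate $j=J^\sigma$ by $\kappa_j(\cdot\mid Y^\sigma_{-j})$. The result is still a shared kernel, and its output is

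$$
\sum_j\kappa_j(x_j\mid x_{-j})\sum_yM_j(y,x_{-j})=\sum_j\big(M_j(x)-F_j(x)\big)=p(x).\tag{18}
$$

**Strict positivity.** Mix each remaining point mass with a weight $\lambda$ of the uniform law. The output is polynomial in $(\lambda,\kappa)$ and has total mass one. By (18), varying $\kappa_j$ at $\lambda=0$ adds an arbitrary small $j$-balanced function to the output.

Balanced functions span all functions of total mass zero: they include the differences of point masses at adjacent strings, and the Hamming graph is connected. The derivative in $\kappa$ is therefore onto that space. For small $\lambda>0$, the implicit function theorem gives a nearby, still positive, $\kappa$ with output $p$. ∎

## Appendix C. Proof of Theorem 4

**Residual channels.** A channel is a $2\times2$ row-stochastic matrix $V(u,x)$ indexed by $\{-1,1\}$. Write $e_u=V(u,-u)$, so that $\det V=1-e_+-e_-$. Call $V$ *$\ell$-admissible* if its rows are equal, or if

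$$
e_+,e_->0,\qquad e_++e_-<1,\qquad H(V):=\frac1{e_+}+\frac1{e_-}\le4\ell.\tag{19}
$$

The first two conditions force $H(V)>4$. Hence a $1$-admissible channel has equal rows.

**Lemma 6 (One round).** Let $V$ be $\ell$-admissible, with $\ell\ge2$. There is a law $K$ on $\{-1,1\}$, depending only on $V$, with the following property. For every law $\nu$ on $\{-1,1\}$, there is a matrix $a$ with

$$
0\le a\le V,\qquad\sum_u\nu(u)\,a(u,x)=K(x)/\ell\quad\text{for both }x,\tag{20}
$$

such that $V(u,x)-a(u,x)=w(u)V'(u,x)$ for some $w\ge0$ and some $(\ell-1)$-admissible channel $V'$.

*Proof.* If the rows of $V$ are equal, let $K$ be their common value and take $a=V/\ell$. Otherwise write $H=H(V)$ and put

$$
K(x)=\frac1{He_x},\qquad g(x)=K(x)/\ell.
$$

Since $1/(e_+e_-)\le H^2/4\le H\ell$, we have $g(x)\le e_{-x}<1-e_x$. Both entries in column $x$ of $V$ are therefore at least $g(x)$.

The set $\mathcal A$ of solutions of (20) is convex. It contains $a^0(u,x)=g(x)$, and $\det(V-a^0)=(1-1/\ell)\det V>0$. If $\det(V-a)=0$ for some $a\in\mathcal A$, then both rows of $V-a$ are nonnegative multiples of one probability vector, and we take $V'$ with equal rows. By continuity, the only other case is that $\det(V-a)>0$ throughout $\mathcal A$.

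In that case $\nu(x)V(x,x)>g(x)$ for both $x$. Suppose that this fails for some $x$. Modify column $x$ of $a^0$ by setting $a(x,x)=V(x,x)$ and choosing $a(-x,x)\in[0,V(-x,x)]$ to satisfy (20). Such a choice exists because $\sum_u\nu(u)V(u,x)\ge g(x)$. The nonnegative matrix $V-a$ then has a zero diagonal entry, so its determinant is at most zero, a contradiction.

Hence the diagonal matrix with entries $a(x,x)=g(x)/\nu(x)$ belongs to $\mathcal A$. The row sums of $V-a$ are $w(u)=1-g(u)/\nu(u)>0$. The normalized channel $V'$ has positive determinant and flip probabilities $e'_u=e_u/w(u)>0$. Cauchy–Schwarz gives $\sum_uK(u)^2/\nu(u)\ge1$, so

$$
H(V')=H\Big(1-\frac1\ell\sum_u\frac{K(u)^2}{\nu(u)}\Big)\le H\Big(1-\frac1\ell\Big)\le4(\ell-1).
$$

Thus $V'$ satisfies (19) with $\ell-1$ in place of $\ell$. ∎

**The coupling.** Draw $U\sim p$. Give each coordinate $j$ the channel $V_j$ with $e_+=e_-=1/(2T)$, which is $T$-admissible. In round $t$, put $\ell=T-t+1$ and visit the unrevealed coordinates in increasing order. Each visit either reveals a value or skips the coordinate. The *record* is the list of all outcomes so far; it does not include $U$.

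At a visit to $j$, let $\nu$ be the conditional law of $U_j$ given the record. If $\ell\ge2$, obtain $K$, $a$, $w$ and $V'$ from Lemma 6 applied to $V_j$ and $\nu$, making all choices by a fixed rule. If $\ell=1$, let $K$ be the common row of $V_j$ and put $a=V_j$ and $w=0$. Using fresh randomness, reveal $X_j=x$ with probability $a(U_j,x)$. With the remaining probability $w(U_j)$, skip $j$ and replace $V_j$ by $V'$.

By induction, all channels are functions of the record, and the channels of the unrevealed coordinates are $\ell$-admissible at the start of round $t$. Every coordinate is revealed by the end of round $T$.

**The output has law $\mathsf N_{c_2}p$.** Condition on $U=u$ and fix a string $x$. Consider

$$
\prod_{j\text{ revealed}}\mathbf 1\{X_j=x_j\}\prod_{j\text{ unrevealed}}V_j(u_j,x_j).
$$

A visit to $j$ changes only the $j$th factor. Its conditional expectation after the visit is $a(u_j,x_j)+w(u_j)V'(u_j,x_j)=V_j(u_j,x_j)$, so the product is a martingale. Its final value is $\mathbf 1\{X=x\}$. Its initial value is the probability that independent flips of probability $1/(2T)$ turn $u$ into $x$. Hence $X\sim\mathsf N_{c_2}p$.

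**The record is a run of the sampler.** Now average over $U$. By (20), given the record, a visit to $j$ in round $t$ reveals $x$ with probability $K(x)/\ell$ and skips with probability $1-1/\ell$. The law $K$ depends only on the channel that $j$ held at the start of the round. That channel is determined by $t$, the earlier batches and their values, so $K$ defines a history kernel. On histories of probability zero, define it arbitrarily.

These probabilities do not depend on the earlier outcomes of the current round. Given the previous rounds, each remaining coordinate is therefore revealed independently with probability $1/(T-t+1)$, and its value is an independent draw from its kernel. This is exactly the sampler with independent labels, which proves (i).

**The converse.** For $u\in\{-1,1\}$, let $I_u$ count the first-round coordinates that receive the value $u$. Under either schedule law, $I_u$ is a sum of indicators with nonpositive pairwise covariances. Thus $\operatorname{Var}I_u\le\mathbb EI_u$, and $\mathbb EI_++\mathbb EI_-=m$.

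Couple the output in any way with a string $(\zeta,\dots,\zeta)$, where $\zeta$ is a fair sign. Their Hamming distance is at least $I_{-\zeta}$, and

$$
\mathbb EI_{-\zeta}\ge\frac m2-\sum_u\mathbb E|I_u-\mathbb EI_u|\ge\frac m2-\sum_u\sqrt{\mathbb EI_u}\ge\frac m2-\sqrt{2m}.
$$

This proves (ii).

**The threshold.** If $\rho\le c_2$, write $\rho=c_2\rho'$ with $\rho'\in[0,1]$ and apply (i) to $\mathsf N_{\rho'}p$. Conversely, $W_1(p,\mathsf N_\rho p)\le d(1-\rho)/2$ for every $p$. If $\mathsf N_\rho p_\pm$ is attainable, then (5) gives $\rho\le c_2+\sqrt{8/(dT)}$, and we let $d\to\infty$. The same transport bound, together with (i) and (ii), gives the minimax inequalities. ∎

## References

H. Amin, M. Yin, and R. Khanna. Simple diffusion language models are more effective few-step generators than reported. arXiv:2609.33947, 2026.

S. Chen, K. Cong, and J. Li. Optimal inference schedules for masked diffusion models. In *Conference on Learning Theory*, 2026.

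P. Cuff. Distributed channel synthesis. *IEEE Transactions on Information Theory*, 59(11), 2013.

P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. *IEEE Transactions on Information Theory*, 56(1), 2010.

H. Lavenant and G. Zanella. Error bounds and optimal schedules for masked diffusions with factorized approximations. arXiv:2510.25544, 2025.

D. Li, B. Jin, and X. Wei. Randomization beyond deterministic adaptivity in parallel sampling. arXiv:2610.03335 (revised version), 2026a.

D. Li, B. Jin, X. Wei, and H. Wang. Interaction retention and output-likelihood training in parallel sampling. arXiv:2611.28858, 2026b.

C. M. Newman and L. S. Schulman. Infinite clusters in percolation models. *Journal of Statistical Physics*, 26, 1981.

S. S. Sahoo et al. Simple and effective masked diffusion language models. In *Advances in Neural Information Processing Systems*, 2024.

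O. Shayevitz and M. Feder. Optimal feedback communication via posterior matching. *IEEE Transactions on Information Theory*, 57(3), 2011.

R. Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. *American Mathematical Monthly*, 74(4), 1967.

T. Y. Tsui, J. Gu, and L. Liu. The lattice of transition laws. arXiv:2610.11216, 2026.

T. Wu. KL before and after mixing: A round-complexity separation in parallel sampling. arXiv:2610.13924, 2026.

A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21(2), 1975.

J. Yoo, W. Kim, C. Lee, and S. Hong. Infinite mask diffusion for few-step distillation. In *International Conference on Machine Learning*, 2026. arXiv:2605.10518.

L. Yu and V. Y. F. Tan. On exact and ∞-Rényi common informations. *IEEE Transactions on Information Theory*, 66(6), 2020.
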